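\documentclass[final]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Loss}{\mathit{Loss}}

\title[Monotone profiles and neural network training]{Monotone profiles and the convergence of neural network training for traveling waves of cooperative systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A traveling wave and its unknown speed can be computed by training a neural network and one free parameter on a residual loss. We ask when the training succeeds. For cooperative reaction--diffusion systems, we prove that every critical point of the loss with strictly positive slopes has zero loss, when the loss is taken in function space and has no Neumann penalty. The same holds for smooth pulsating profiles of scalar equations in any dimension. Monotonicity is needed: for the nearly balanced Allen--Cahn equation on long intervals, the loss has local minimizers with wrong speeds. We then impose the boundary and phase conditions exactly, penalize large speeds, and add an arbitrarily small multiple of the squared ratio of residual to slope. The modified loss preserves monotonicity and satisfies a Polyak--\L ojasiewicz inequality on each sublevel set of increasing profiles. For bistable cooperative systems on the line that have an increasing wave, stochastic gradient descent on this loss finds the wave and its speed to accuracy $\varepsilon$, with probability $1-\varepsilon$, at a cost polynomial in $1/\varepsilon$. The network has one hidden layer with a prescribed initialization, and the initial speed is arbitrary. The result covers the Lotka--Volterra model with strong competition and the Allen--Cahn model with relaxation and positive damping.
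\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

\subsection{Motivation}
Cho, Hwang and Son \cite{CHS} proposed to compute a traveling wave by representing its profile by a neural network, treating its speed as one more trainable parameter, and minimizing the squared residual on a long interval. Their theory concerns what happens once the loss is small. That training makes the loss small is supported by their experiments, but was not proved. This step is needed before one can say that the method computes the wave.

There is a real obstruction. The loss is not convex, and for a bistable equation the linearized operator is indefinite at a general profile. We show that the loss has spurious local minimizers already for the Allen--Cahn equation. If the equation is nearly balanced and the interval is long, there are minimizers with very small loss whose speed is about one third, or one fifth, of the true speed (Theorem \ref{thm:trap}). They trap the gradient flow however large the network is.

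The concluding section of \cite{CHS} suggests monotonicity of the computed profile as a practical check. Our main finding is that monotonicity rules out spurious critical points. We prove three results in this direction.

First, for a cooperative system, a critical point of the loss whose components have positive slopes has zero loss (Theorem \ref{thm:landscape}). Here the loss is that of \cite{CHS} without the Neumann penalty, and critical points are taken in function space. Neither smallness nor stability is assumed. The same holds for smooth pulsating profiles of scalar equations in any dimension (Theorem \ref{thm:puls}).

Second, a small change of the loss makes training preserve monotonicity. We add any positive multiple $\eta\le1$ of the mean square of the residual divided by the slope. We also penalize speeds beyond an a priori bound, and build the boundary and phase conditions into the network. The new loss satisfies a Polyak--\L ojasiewicz inequality on every sublevel set of increasing profiles (Theorem \ref{thm:PL}).

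Third, this gives a complete convergence theorem (Theorem \ref{thm:main}). Consider a bistable cooperative system on the line with an increasing wave; the precise hypotheses are (H1) and (H2) below. Train all parameters of a two-layer tanh network, and the speed, by stochastic gradient descent on the modified loss. Start from an explicit hidden layer, a tanh profile and any speed. With probability at least $1-\varepsilon$, the output is within $\varepsilon$ of the true speed and, uniformly on $\R$, of the true profile. The width, the batch size and the number of steps are polynomial in $1/\varepsilon$.

The mechanism is specific to traveling waves. We vary a profile by moving its graph horizontally. Because the equation is translation invariant, the indefinite zeroth-order term then disappears from the first variation of the loss. What remains obeys the maximum principle. The trainable speed supplies the one further degree of freedom that the phase condition requires.

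\subsection{Related Works}
Truncation of the line together with a phase condition is a classical way to compute connecting orbits, and its local error analysis is due to Beyn \cite{Beyn}. Neural networks with a trainable speed were used in \cite{CHS}, and in a time-dependent form in \cite{Kav}. For the competition model, even the sign of the speed has only recently been characterized in general \cite{MXZ}.

Global convergence of residual training for linear equations was proved in \cite{GGN,JSC}, following the analysis of wide networks in \cite{JGH,COB}. For nonlinear equations, Zhao and Luo \cite{ZL} proved convergence of random feature models to critical points. Sirignano, Spiliopoulos and Cohen \cite{SSC} obtained global convergence for a class of semilinear elliptic equations in the limit of large width; see \cite{RSS} for second-order optimizers. To our knowledge, no earlier result covers a bistable wave with unknown speed. By Theorem \ref{thm:trap}, any such result must restrict the initial profile or change the method.

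Critical points of residual functionals have also been studied directly. Esteve-Yag\"ue, Tsai and Massucco \cite{ETM} showed, under suitable conditions, that critical points of the squared residual of a Lax--Friedrichs scheme solve the scheme. The question of when residual minimization solves a differential equation is pursued in \cite{ETO}. Trapping at nonphysical states was observed numerically for the Allen--Cahn equation in \cite{Roh}. Our spurious minimizers resemble the metastable layer patterns of \cite{CP}.

Several of our tools are classical. The ratio of residual to slope appears in the minimax formulas for wave speeds \cite{HR,VVV}. Dividing a perturbation by the slope is the usual ground state transformation at an exact wave. The new point is that, for the squared residual, it works at every increasing profile. We also use the supersolutions of Fife and McLeod \cite{FM}, the sliding method \cite{BN}, Kato's inequality \cite{Kato}, and the fact that hidden units of a wide network move little \cite{JGH,COB}.

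\subsection{Outline of the paper}
Section \ref{sec2} describes the systems, the network, the losses and the training. Section \ref{sec3} proves the general results. Section \ref{sec4} applies them to the Allen--Cahn model with relaxation and constructs the spurious minimizers. Sections \ref{sec5} and \ref{sec6} treat the competition model and pulsating fronts. Section \ref{sec7} lists what remains open.

\section{Methodology}\label{sec2}
We consider waves $u(t,x)=U(x-st)$ of the system $g_i(u_i)\partial_tu_i=d_i\partial_x^2u_i+F_i(u)$, $1\le i\le n$. With $\one=(1,\dots,1)$, they solve
\begin{equation}\label{eq:wave}
\begin{gathered}
R_i(U,s):=d_iU_i''+s\,g_i(U_i)U_i'+F_i(U)=0,\\
U(-\infty)=0,\qquad U(+\infty)=\one .
\end{gathered}
\end{equation}
Throughout Sections \ref{sec2} and \ref{sec3} the system is cooperative in the following sense.
\begin{itemize}
\item[(H1)] The functions $F$ and $g_i$ are smooth, $d_i>0$, and $g_i>0$ on $[0,1]$. Moreover $F(0)=F(\one)=0$, and $\partial_jF_i\ge0$ on $[0,1]^n$ for $j\ne i$.
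\end{itemize}
Bistability is needed only to pass from a bounded interval to the line.
\begin{itemize}
\item[(H2)] The eigenvalues of $DF(0)$ and $DF(\one)$ have negative real parts, and $\partial_jF_i>0$ on $(0,1)^n$ for $j\ne i$. Problem \eqref{eq:wave} has a solution $(U^*,s^*)$ with $(U_i^*)'>0$ for all $i$. We normalize it by $U_1^*(0)=\frac12$.
\end{itemize}
We work on $I=[-a,a]$ with $a\ge1$, and $\|\cdot\|$ denotes the norm of $L^2(I)$.

\subsection{Neural Network Model}
Define the set of increasing profiles and its space of variations by
\begin{align*}
\M&=\{U\in H^2(I)^n:\ U(-a)=0,\ U(a)=\one,\ U_1(0)=\tfrac12,\ \min_{i}\min_I U_i'>0\},\\
X&=\{\varphi\in H^2(I)^n:\ \varphi(\pm a)=0,\ \varphi_1(0)=0\},\qquad \|\varphi\|_X=\|\varphi''\|.
\end{align*}
Let $\Pi:H^2(I)^n\to X$ subtract from each component its Lagrange interpolant, with nodes $-a,0,a$ for the first component and $-a,a$ for the others. Given an initial profile $U^0\in\M$, the network is
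\begin{equation}\label{eq:net}
U_\theta=U^0+\Pi\Big(\frac1{\sqrt m}\sum_{k=1}^m c_k\tanh(w_kz+b_k)\Big),\qquad c_k\in\R^n .
\end{equation}
The trainable parameters are $\theta=(c,w,b,s)$. The input $z=x-st$ is the output of the characteristics layer of \cite{CHS}. A choice of $U^0$ that uses no information about the system is
\begin{equation}\label{eq:U0}
U^0_i(z)=\frac12\Big(1+\frac{\tanh z}{\tanh a}\Big).
\end{equation}

\subsection{Loss functions}
We write
\[
r_i=R_i(U,s),\qquad p_i=U_i',\qquad q_i=r_i/p_i .
\]
For $U\in H^2(I)^n$ and $\beta\in\{0,1\}$, let
\begin{equation}\label{eq:loss}
\begin{split}
\Loss_\beta(U,s)={}&\|r\|^2+|U(-a)|^2+|U(a)-\one|^2+(U_1(0)-\tfrac12)^2\\
&+\beta\big(|U'(-a)|^2+|U'(a)|^2\big).
\end{split}
\end{equation}
The loss of \cite[Section 2]{CHS} for \eqref{eq:wave} is $\Loss_1$. It never vanishes, since a solution with $U(-a)=U'(-a)=0$ is identically zero. Our positive results omit the Neumann term.

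For training we use, for $U\in\M$ and $0\le\eta\le1$,
\begin{equation}\label{eq:L}
L(U,s)=\|r\|^2+\frac\eta a\|q\|^2+(|s|-S)_+^2 .
\end{equation}
The constant $S$ depends only on the system and is fixed in Proposition \ref{prop:speed}. The first two terms of \eqref{eq:L} add up to
\[
\mathcal I(U,s)=\sum_i\int_I\omega(p_i)r_i^2\,dz,\qquad \omega(p)=1+\frac{\eta}{ap^2}.
\]
We abbreviate $\omega_i=\omega(p_i)$ and $g_i=g_i(U_i)$. If $\eta>0$, each sublevel set of $L$ lies in a set
\[
\A(E)=\{(U,s)\in\M\times\R:\ \|q\|^2\le aE,\ |s|\le E\}
\]
with $E$ independent of $a$.

\subsection{Training}
Put $\rho=m^{1/8}$. Divide $[-2a,2a]$ into $m$ equal intervals $I_k$ with midpoints $z_k$. The initial parameter $\theta_0$ is
\begin{equation}\label{eq:init}
c_k=0,\qquad w_k=\rho,\qquad b_k=-\rho z_k,\qquad s=s^0,
\end{equation}
where $s^0\in\R$ is arbitrary. Writing $L(\theta)=L(U_\theta,s)$, we consider the gradient flow $\dot\theta=-\nabla L(\theta)$ and the stochastic gradient descent
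\begin{equation}\label{eq:sgd}
\theta_{l+1}=\theta_l-\Delta t\,v_l,\qquad 0\le l<N .
\end{equation}
Here $v_l$ is the gradient at $\theta_l$ of the sampled loss, in which the integral over $I$ is replaced by $2a$ times the mean over $B$ independent uniform points. As in \cite{CHS}, new points are drawn at every step.

\section{Theoretical Results}\label{sec3}
Unless stated otherwise, $C$ denotes a constant depending only on the system and on $E$, and $\Lambda$ denotes a quantity of the form $e^{Ca}$. Both may change from line to line. Since $a\ge1$, constants and powers of $a$ can be absorbed in $\Lambda$.

\subsection{Critical points}
We begin with the identity on which the paper rests.

\begin{proposition}\label{prop:id}
Let $U\in H^3(I)^n$ with $p_i>0$ on $I$ for all $i$. For $\psi\in X$ put $\varphi_i=p_i\psi_i$. Then $\varphi\in X$, and for every $\sigma\in\R$,
\begin{equation}\label{eq:id}
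D\mathcal I(U,s)[\varphi,\sigma]=2\sum_i\int_I\omega_ip_i^2q_i\,\big((\B\psi)_i+\sigma g_i\big)\,dz ,
\end{equation}
where
\begin{gather}
(\B\psi)_i=d_i\psi_i''+\mu_i\psi_i'+\sum_{j\ne i}\lambda_{ij}(\psi_j-\psi_i),\label{eq:B}\\
\lambda_{ij}=\partial_jF_i(U)\frac{p_j}{p_i},\qquad
\mu_i=2d_i\frac{p_i'}{p_i}+sg_i+\frac{q_i}2\Big(\frac{p_i\,\omega'(p_i)}{\omega(p_i)}-1\Big).\nonumber
\end{gather}
\end{proposition}

\begin{proof}
Differentiating the residual in $z$ gives
\[
r_i'=d_ip_i''+sg_ip_i'+sg_i'(U_i)p_i^2+\sum_j\partial_jF_i(U)p_j .
\]
Hence the variations of $p_i$ and $r_i$ in the direction $(\varphi,\sigma)$ are $\delta p_i=\psi_ip_i'+p_i\psi_i'$ and $\delta r_i=\psi_ir_i'+p_iY_i$, where
\[
Y_i=d_i\psi_i''+\Big(2d_i\frac{p_i'}{p_i}+sg_i\Big)\psi_i'+\sum_{j\ne i}\lambda_{ij}(\psi_j-\psi_i)+\sigma g_i .
\]
Therefore
\[
\delta(\omega_ir_i^2)=\psi_i(\omega_ir_i^2)'+2\omega_ir_ip_iY_i+\omega'(p_i)r_i^2p_i\psi_i' .
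\]
Since $\psi(\pm a)=0$, the first term has the same integral as $-\omega_ir_i^2\psi_i'$. This gives \eqref{eq:id}.
\end{proof}

The term $\psi_ir_i'$ has no sign. It has been turned into a drift, and drifts do not affect the maximum principle.

\begin{proposition}\label{prop:lin}
Let $\B$ have the form \eqref{eq:B} with continuous coefficients and $\lambda_{ij}\ge0$. Let $g=(g_i)$ be continuous and positive. For each $f\in C(I)^n$ there is $(\psi,\sigma)\in X\times\R$ with
\[
\B\psi+\sigma g=f .
\]
It depends linearly on $f$, and $\sigma\ge0$ if $f\ge0$. If $\|\mu\|^2\le Ca$, $\lambda_{ij}\le\Lambda$ and $C^{-1}\le g_i\le C$, then $\|\psi\|_X+|\sigma|\le\Lambda\|f\|$.
\end{proposition}

\begin{proof}
Put $\bar\mu=\sum_i|\mu_i|/d_i$. For a continuous function $k\ge0$, let
\[
\Psi(z)=\int_z^a\int_{-a}^yk(t)\exp\Big(\int_t^y\bar\mu\Big)dt\,dy .
\]
Then $\Psi''=-k-\bar\mu|\Psi'|$. Thus
\begin{equation}\label{eq:barrier}
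(\B(\Psi\one))_i\le-d_ik,\qquad 0\le\Psi\le2a\,e^{\|\bar\mu\|_{L^1}}\|k\|_{L^1}.
\end{equation}
If $\psi_i(z)$ attains its minimum over $(i,z)$ at an interior point, then $(\B\psi)_i\ge0$ there. Adding small multiples of $\Psi\one$ with $k=1$, we conclude that $\B\psi\le0$ and $\psi(\pm a)\ge0$ imply $\psi\ge0$.

The Dirichlet problem $-\B\psi=f$, $\psi(\pm a)=0$, thus has at most one solution. Being a linear two-point problem, it has exactly one, which we call $Gf$. The operator $G$ preserves order.

Next let $\gamma_0=\min_{i,z}g_i/d_i$ and $m_0=\frac12\gamma_0a^2e^{-\|\bar\mu\|_{L^1}}$. The function
\[
\underline\Psi(z)=m_0-\gamma_0\int_0^z\int_0^y\exp\Big(-\Big|\int_t^y\bar\mu\Big|\Big)dt\,dy
\]
satisfies $\underline\Psi''=-\gamma_0+\bar\mu|\underline\Psi'|$ and $\underline\Psi(\pm a)\le0$. Hence $\B(\underline\Psi\one)\ge-g$, and comparison gives $(Gg)_1(0)\ge m_0>0$. We take
\[
\sigma=\frac{(Gf)_1(0)}{(Gg)_1(0)},\qquad\psi=G(\sigma g-f).
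\]

Under the additional assumptions, $\|\bar\mu\|_{L^1}\le Ca$. Then \eqref{eq:barrier} with $k=\sum|f_i|/d_i$ gives $\|Gf\|_\infty\le\Lambda\|f\|$, so $|\sigma|+\|\psi\|_\infty\le\Lambda\|f\|$. By the equation, $\|d_i\psi_i''+\mu_i\psi_i'\|\le\Lambda\|f\|$. Each $\psi_i'$ has a zero, so Gronwall's inequality gives $\|\psi'\|_\infty\le\Lambda\|f\|$. The bound on $\|\psi''\|$ follows.
\end{proof}

\begin{theorem}\label{thm:landscape}
Let $(U,s)$ be a critical point of $\Loss_0$ in $H^2(I)^n\times\R$. Suppose that, everywhere on $I$,
\[
U_i'>0,\qquad g_i(U_i)>0,\qquad\partial_jF_i(U)\ge0\quad(j\ne i).
\]
Then $\Loss_0(U,s)=0$. The same holds if the terms of $\Loss_0$ carry arbitrary positive weights.
\end{theorem}

By (H1), the last two conditions hold whenever $U$ takes values in $[0,1]^n$.

\begin{proof}
Variations in $X$ do not change the penalty terms. Using those with compact support, we find that the distribution $d_ir_i''-(sg_ir_i)'$ is the sum of an $L^2$ function and a multiple of the Dirac mass at $0$. So $r\in H^1$, and then $U\in H^3$. The coefficients of $\B$ and the function $q$ are therefore continuous.

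Take $\eta=0$ and solve $\B\psi+\sigma g=q$ by Proposition \ref{prop:lin}. By \eqref{eq:id}, the derivative of $\|r\|^2$ in the direction $((p_i\psi_i)_i,\sigma)$ is $2\|r\|^2$. Hence $r=0$. The sum of the penalties is then critical by itself. Since $U(-a)$, $U(a)$ and $U_1(0)$ can be varied independently, the penalties vanish.
\end{proof}

\subsection{A gradient inequality}
The next estimate shows that a bound on $q$ keeps the slopes away from zero.

\begin{proposition}\label{prop:harnack}
On $\A(E)$ we have
\[
\|p_i'/p_i\|^2\le Ca,\qquad\Lambda^{-1}\le p_i\le\Lambda,\qquad\|U\|_{H^2}\le\Lambda .
\]
\end{proposition}

\begin{proof}
The function $f_i=F_i(U)$ vanishes at $\pm a$. By (H1), $f_i'=\sum_j\partial_jF_i(U)p_j\ge-Cp_i$. Integration by parts gives
\[
\int_I\frac{p_i'}{p_i}\,\frac{f_i}{p_i}\,dz=\int_I\frac{f_i'}{p_i}\,dz\ge-Ca .
\]
Now square and integrate the identity $q_i-sg_i=d_ip_i'/p_i+f_i/p_i$. We obtain
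\[
d_i^2\|p_i'/p_i\|^2\le\|q_i-sg_i\|^2+Ca\le Ca .
\]
So the oscillation of $\log p_i$ is at most $Ca$. The mean of $p_i$ is $1/(2a)$, and the remaining bounds follow.
\end{proof}

\begin{proposition}\label{prop:speed}
There is $S>0$, depending only on the system, with the following property for all $U\in\M$. If $s>S$, then $\|q^+\|\ge1$. If $s<-S$, then $\|q^-\|\ge1$. Positive and negative parts are taken componentwise.
\end{proposition}

\begin{proof}
Let $\gamma_0=\min_i\min_{[0,1]}g_i/d_i$. Choose $C_0$ such that $|F_i(u)|\le C_0d_i\max_j(1-u_j)$ on $[0,1]^n$. Put $\vartheta_1=1+\max_i(4d_i^2)^{-1}$. Suppose that
\[
\gamma_0s>2\vartheta_1^2+\vartheta_1+C_0\qquad\text{and}\qquad\|q^+\|<1 .
\]
Let $k=\sum_i(q_i^+)^2/(4d_i^2)$, and solve $\vartheta'=1-\vartheta+k$ with $\vartheta(-a)=1$. Then $1\le\vartheta\le\vartheta_1$. With $\xi_i=(q_i-sg_i)/d_i$, we have almost everywhere
\begin{equation}\label{eq:ric}
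\vartheta^2+\xi_i\vartheta+C_0\le2\vartheta^2+k-\gamma_0s+C_0<\vartheta' .
\end{equation}

Let $Z=M\exp(-\int_{-a}^z\vartheta)$, where $M\ge1$ is the least number for which $Z\ge1-U_i$ on $I$ for all $i$. If $M>1$, some $Z-1+U_i$ vanishes at an interior point $z_0$. Its derivative $Y=p_i-\vartheta Z$ also vanishes there. Since $p_i'=\xi_ip_i-F_i(U)/d_i\le\xi_ip_i+C_0Z$, inequality \eqref{eq:ric} gives $Y'<\xi_iY$. Thus $Y<0$ to the right of $z_0$, which contradicts $Z-1+U_i\ge0$.

Hence $M=1$. This gives $\frac12=1-U_1(0)\le e^{-a}$, which is false. The first claim follows. The second follows from the reflection
\begin{equation}\label{eq:reflect}
(U(z),s)\mapsto(\one-U(-z),-s).
\end{equation}
It replaces $q(z)$ by $-q(-z)$, and the system by another one satisfying the same hypotheses.
\end{proof}

We record some facts for later use. By Proposition \ref{prop:harnack}, the maps $(U,s)\mapsto r$ and $(U,s)\mapsto q$ into $L^2$ are bounded by $\Lambda$ near $\A(E)$, together with their first two derivatives. This has the following consequence.
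\begin{itemize}
\item[(R)] The ball of radius $\Lambda^{-1}$ in $X\times\R$ about a point of $\A(E)$ lies in $\A(E+1)$. On this ball, $\sqrt L$ and $DL$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz.
\end{itemize}
Here and below $\|DL\|_*$ is the norm of $DL$ in the dual of $X\times\R$. Integrating by parts the terms that contain $\varphi$ undifferentiated, we have on $\A(E)$
\begin{equation}\label{eq:DL}
DL[\varphi,0]=\sum_i\int_I\big(2d_i\omega_ir_i\varphi_i''+\chi_i\varphi_i'\big)dz,\qquad|\chi|\le\Lambda(1+|r|^2).
\end{equation}
Finally, for $f\in L^2(I)^n$ let $\J f=\Pi\big(\int_{-a}^z\int_{-a}^yf\big)\in X$. Then $\J\varphi''=\varphi$ for $\varphi\in X$, the function $(\J f)''-f$ is constant, and
\begin{equation}\label{eq:J}
\|\J f\|_{C^1}+\|(\J f)''-f\|_\infty\le Ca\,\sup_{z\in I}\Big|\int_{-a}^zf\Big| .
\end{equation}

\begin{theorem}\label{thm:PL}
For $0\le\eta\le1$ and $(U,s)\in\A(E)$,
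\[
L(U,s)\le e^{Ca}\,\|DL(U,s)\|_*^2 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1.} Assume in addition that $\|U\|_{H^3}\le\Lambda$. We have $|p\,\omega'(p)/\omega(p)|\le2$. By Proposition \ref{prop:harnack}, the quantitative part of Proposition \ref{prop:lin} applies. Together with \eqref{eq:id}, it provides for each continuous $f$ a direction $(\varphi,\sigma)$ with
\[
D\mathcal I[\varphi,\sigma]=2\sum_i\int_I\omega_ip_i^2q_if_i\,dz,\qquad\|\varphi\|_X+|\sigma|\le\Lambda\|f\| .
\]

If $|s|\le S$, take $f=q$. Then $2L\le\Lambda\|DL\|_*\|q\|\le\Lambda\|DL\|_*\sqrt L$.

If $s>S$, take $f=q^+$. Then $\sigma\ge0$, so the speed penalty makes a nonnegative contribution, and $DL[\varphi,\sigma]\ge\Lambda^{-1}\|q^+\|^2$. Proposition \ref{prop:speed} gives $\|DL\|_*\ge\Lambda^{-1}$. This suffices because $L\le\Lambda$. If $s<-S$, take $f=-q^-$ and argue in the same way.

\emph{Step 2.} In general put $\gamma=\|DL(U,s)\|_*$. Since $L\le\Lambda$, we may assume that $\gamma\le e^{-Ca}$ with $C$ as large as we wish. We show that $U$ is close to a profile covered by Step 1.

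Let $\Gamma\in X$ represent the functional $DL[\cdot,0]$, so that $\|\Gamma''\|\le\gamma$. Put $y_i=2d_i\omega_ir_i-\Gamma_i''$. By \eqref{eq:DL},
\[
\int_I(y\cdot\varphi''+\chi\cdot\varphi')\,dz=0\qquad\text{for all }\varphi\in X .
\]
Hence $y\in W^{1,1}(I)^n$, and $y'-\chi$ is constant on each of $(-a,0)$ and $(0,a)$. As $\|y\|+\|\chi\|_{L^1}\le\Lambda$, these constants and $\|y\|_\infty$ are at most $\Lambda$. It follows that $|r|\le\Lambda(1+|\Gamma''|)$, and then that $|y'|\le\Lambda(1+|\Gamma''|^2)$.

Let $\check y(z)=\int_{-a}^zy'\,1_{\{|\Gamma''|>1\}}$. Then $\|\check y\|_\infty\le\Lambda\gamma^2$ and $\|y-\check y\|_{W^{1,\infty}}\le\Lambda$. With $\check r_i=(\check y_i+\Gamma_i'')/(2d_i\omega_i)$, we get
\[
\|\check r\|\le\Lambda\gamma,\qquad\|r-\check r\|_{H^1}\le\Lambda .
\]
Set $\hat U=U-\J\big((\check r_i/d_i)_i\big)$. Since $d_iU_i''=r_i-sg_ip_i-F_i(U)$, we have $\|\hat U\|_{H^3}\le\Lambda$ and $\|U-\hat U\|_X\le\Lambda\gamma$. By (R) and Step 1 on $\A(E+1)$,
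\[
\sqrt{L(U,s)}\le\sqrt{L(\hat U,s)}+\Lambda\gamma\le\Lambda\|DL(\hat U,s)\|_*+\Lambda\gamma\le\Lambda\gamma .\qedhere
\]
\end{proof}

\subsection{Convergence of training}
A network of finite width can only move in finitely many directions, so its gradient need not see a rapidly oscillating residual. We control this part of the residual with the direction that rescales the output layer.

\begin{definition}
Let $D\ge1$ and $\delta>0$. A linear map $\Phi$ from a Euclidean space to $X$ is $(D,\delta)$-rich if for every $\varphi\in X\cap H^3(I)^n$ there is $\bar c$ with
\[
|\bar c|\le D\|\varphi\|_{H^3},\qquad\|\Phi\bar c-\varphi\|_X\le\delta\|\varphi\|_{H^3}.
\]
\end{definition}

\begin{proposition}\label{prop:finite}
There is a number $A=e^{Ca}$ with the following property. Let $\Phi$ be $(D,\delta)$-rich, let $\|U^0\|_{H^3}\le e^{Ea}$, and let $(U,s)=(U^0+\Phi c,s)\in\A(E)$. Then for every integer $K\ge1$,
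\begin{equation}\label{eq:finite}
L\le A\,c\cdot\nabla_cL+\Lambda\zeta,\qquad\zeta:=K\big(D|\nabla_{c,s}L|+\delta\big)+K^{-1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\langle\cdot,\cdot\rangle_i$ and $\|\cdot\|_i$ be the inner product and norm of $L^2(I,\omega_i\,dz)$. Recall that $1\le\omega_i\le\Lambda$ and $\|\omega_i\|_{H^1}\le\Lambda$. Let $P_i$ be the orthogonal projection in this space onto the span of $\cos(k\pi(z+a)/(2a))$, $0\le k\le K$.

The $k$-th cosine coefficient of a function $f$ of bounded variation is at most $C\operatorname{Var}(f)/k$. Hence
\begin{equation}\label{eq:BV}
\|(1-P_i)f\|_i\le\Lambda K^{-1/2}\operatorname{Var}(f).
\end{equation}

For $\varphi\in X$ put $T\varphi=\J\big((P_i\varphi_i'')_i\big)$. Then $\|T\varphi\|_{H^3}\le\Lambda K\|\varphi\|_X$. Richness and the bound $\|DL\|_*\le\Lambda$ give
\begin{equation}\label{eq:low}
|DL[T\varphi,0]|\le\Lambda\zeta\|\varphi\|_X .
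\end{equation}
By \eqref{eq:BV}, for every $z\in I$,
\[
\Big|\int_{-a}^z(1-P_i)\varphi_i''\Big|=\big|\langle\varphi_i'',(1-P_i)(1_{[-a,z]}/\omega_i)\rangle_i\big|\le\Lambda K^{-1/2}\|\varphi\|_X .
\]
We insert $\varphi-T\varphi=\J\big(((1-P_i)\varphi_i'')_i\big)$ in \eqref{eq:DL} and use \eqref{eq:J}. With \eqref{eq:low}, this gives
\begin{equation}\label{eq:high}
\Big|DL[\varphi,0]-2\sum_i\langle(1-P_i)r_i,d_i\varphi_i''\rangle_i\Big|\le\Lambda\zeta\|\varphi\|_X .
\end{equation}

Let $\Theta^2=\sum_i\|(1-P_i)r_i\|_i^2$. From \eqref{eq:high} and $|\partial_sL|\le\zeta$ we get $\|DL\|_*\le\Lambda(\Theta+\zeta)$. Since also $\|DL\|_*\le\Lambda$, Theorem \ref{thm:PL} gives
\[
L\le2A(\Theta^2+\zeta)
\]
with a fixed $A=e^{Ca}$.

Now take $\varphi=U-U^0=\Phi c$ in \eqref{eq:high}. Then $DL[\varphi,0]=c\cdot\nabla_cL$. The function $r_i-d_i\varphi_i''=sg_ip_i+F_i(U)+d_i(U_i^0)''$ has variation at most $\Lambda$. By \eqref{eq:BV} we conclude that $2\Theta^2\le c\cdot\nabla_cL+\Lambda\zeta$, and \eqref{eq:finite} follows.
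\end{proof}

\begin{proposition}\label{prop:rich}
If $|\theta-\theta_0|\le\rho$, the map $c\mapsto U_\theta-U^0$ defined by \eqref{eq:net} is $(\Lambda,\Lambda m^{-1/8})$-rich.
\end{proposition}

\begin{proof}
Let $\varphi\in X$ with $\|\varphi\|_{H^3}=1$. Extend it to a function supported in $[-2a,2a]$ with $H^3(\R)$ norm at most $C$. The function
\[
\varphi_\rho(z)=\frac12\int\tanh(\rho z-\rho y)\,\varphi'(y)\,dy
\]
is the convolution of $\varphi$ with $\frac\rho2\operatorname{sech}^2(\rho\,\cdot)$. So $\|\varphi_\rho-\varphi\|_{H^2}\le C/\rho$.

Take $\bar c_k=\frac{\sqrt m}2\int_{I_k}\varphi'$. Since $\sum_k(\int_{I_k}|\varphi'|)^2\le Ca/m$, we have $|\bar c|\le C\sqrt a$. Let $\Delta_k$ be the distance of $(w_k,b_k)$ from its initial value, so that $\sum\Delta_k^2\le\rho^2$. The map $(w,b)\mapsto\tanh(wz+b)\in H^2(I)$ is $\Lambda\rho^2$-Lipschitz on $\{|w|\le2\rho\}$. Therefore
\begin{align*}
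\Big\|\frac1{\sqrt m}\sum_k\bar c_k\tanh(w_kz+b_k)-\varphi_\rho\Big\|_{H^2(I)}
&\le\Lambda\rho^2\sum_k\Big(\Delta_k+\frac{4a\rho}m\Big)\int_{I_k}|\varphi'|\\
&\le\Lambda\rho^3m^{-1/2}.
\end{align*}
Both errors are at most $\Lambda m^{-1/8}$. It remains to apply $\Pi$, which fixes $\varphi$ and has norm at most $\Lambda$.
\end{proof}

\begin{theorem}\label{thm:train}
Assume {\rm(H1)}, and let $0<\eta\le1$ and $E_0\ge1$. There is $C$, depending only on the system, $\eta$ and $E_0$, such that the following holds for all $a\ge1$ and $m\ge1$. Let $U^0\in\M$ and $s^0$ satisfy
\[
\|U^0\|_{H^3}\le e^{E_0a},\qquad L(U^0,s^0)\le E_0,
\]
and initialize the network by \eqref{eq:init}.

{\rm(i)} The gradient flow exists for all time, its profile stays in $\M$, and
\[
L(\theta(t))\le e^{Ca}\big(t^{-1/6}+m^{-1/24}\big)\qquad(t>0).
\]

{\rm(ii)} Let $N\ge e^{Ca}m^2$ and $\Delta t=m^{1/4}/(4E_0N)$. With probability at least $1-e^{Ca}Nm^5/B$, all profiles produced by \eqref{eq:sgd} lie in $\M$, and $L(\theta_N)\le e^{Ca}m^{-1/24}$.
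\end{theorem}

\begin{proof}
Choose $E\ge E_0$, independent of $a$, with $\{L\le2E_0\}\subset\A(E)$. Put $t_1=\rho^2/(4E_0)$.

(i) Along the flow, $L$ decreases and $\int_0^t|\nabla L|^2\le E_0$. Hence $|\theta(t)-\theta_0|^2\le E_0t$. By Proposition \ref{prop:harnack}, the slopes stay above $\Lambda^{-1}$. On bounded time intervals the flow thus remains in a compact subset of $\{\theta:U_\theta\in\M\}$, so it is global.

For $t\le t_1$, Propositions \ref{prop:finite} and \ref{prop:rich} apply on $[0,t]$. Because $c(0)=0$,
\[
\int_0^tc\cdot\nabla_cL=-\tfrac12|c(t)|^2\le0 .
\]
Averaging \eqref{eq:finite} over $[0,t]$, and using $m^{-1/8}\le t^{-1/2}$, we obtain
\[
L(\theta(t))\le\Lambda\big(Kt^{-1/2}+K^{-1/2}\big).
\]
For $t\ge1$, the choice $K=\lceil t^{1/3}\rceil$ gives $L\le\Lambda t^{-1/6}$. For $t<1$ this bound is trivial. For $t>t_1$ we use $L(\theta(t))\le L(\theta(t_1))\le\Lambda m^{-1/24}$.

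(ii) Let
\[
\mathcal K=\{\theta:\ |\theta-\theta_0|\le\rho,\ U_\theta\in\M,\ L(\theta)\le2E_0\}.
\]
For $|\theta-\theta_0|\le2\rho$, the map $\theta\mapsto U_\theta\in C^2(I)^n$ and its first two derivatives are bounded by $\Lambda\rho^3$. This follows from \eqref{eq:net} and the Cauchy--Schwarz inequality. By (R), on the ball of radius $(\Lambda\rho^3)^{-1}$ about a point of $\mathcal K$, the gradient $\nabla L$ is bounded by $\Lambda\rho^3$ and is $\Lambda\rho^6$-Lipschitz.

On $\mathcal K$, the $\theta$-gradient of the integrand $\sum_i\omega_ir_i^2$ is bounded pointwise by $\Lambda\rho^9$. If $\theta_l\in\mathcal K$, Chebyshev's inequality shows that
\begin{equation}\label{eq:noise}
|v_l-\nabla L(\theta_l)|\le1/m
\end{equation}
fails with conditional probability at most $\Lambda\rho^{18}m^2/B\le\Lambda m^5/B$.

Suppose that $\theta_l\in\mathcal K$ and that \eqref{eq:noise} holds. Since $\Delta t\le e^{-Ca}/m$ with $C$ large, the step stays in the ball just described. Taylor's formula gives
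\[
L(\theta_{l+1})\le L(\theta_l)-\tfrac12\Delta t\,|v_l|^2+\Delta t\,m^{-2}.
\]
We have $N\Delta t=t_1$ and $t_1m^{-2}\le1$. Summing over the steps made so far, we get
\[
L(\theta_{l+1})\le2E_0,\qquad\sum_{j\le l}\Delta t\,|v_j|^2\le4E_0,\qquad|\theta_{l+1}-\theta_0|^2\le4E_0t_1=\rho^2 .
\]
So $\theta_{l+1}\in\mathcal K$. By induction, outside an event of probability at most $\Lambda Nm^5/B$, all iterates lie in $\mathcal K$ and \eqref{eq:noise} holds at every step.

Let $c^l$ and $v_l^c$ be the output-layer parts of $\theta_l$ and $v_l$. Then
\[
2\Delta t\,c^l\cdot v_l^c=|c^l|^2-|c^{l+1}|^2+\Delta t^2|v_l^c|^2,\qquad c^0=0 .
\]
Summing this identity, and using the preceding bounds, we find
\[
\frac1N\sum_{l<N}c^l\cdot\nabla_cL(\theta_l)\le\frac{2E_0}N+\frac\rho m,\qquad
\frac1N\sum_{l<N}|\nabla L(\theta_l)|\le Cm^{-1/8}.
\]
Moreover $L(\theta_N)\le L(\theta_l)+t_1m^{-2}$ for every $l$. Averaging \eqref{eq:finite} over $l$ with $K=\lceil m^{1/12}\rceil$ completes the proof.
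\end{proof}

\begin{remark}
The assumption $\eta>0$ is used only to keep the trajectory in some $\A(E)$. For $\eta=0$, the estimate in {\rm(i)} holds, with $C$ depending also on $E$, for as long as the trajectory stays in $\A(E)$. This condition can be monitored during training.
\end{remark}

\subsection{Approximation of the wave}
We extend profiles in $\M$ by $0$ to the left of $I$ and by $\one$ to the right.

\begin{proposition}\label{prop:acc}
Assume {\rm(H1)} and {\rm(H2)}. There are $C_1,C,\kappa>0$, depending only on the system and $E$, such that $(U,s)\in\A(E)$ and $\|r\|\le e^{-C_1a}$ imply
\[
|s-s^*|+\sup_\R|U-U^*|\le Ce^{-\kappa a}.
\]
\end{proposition}

\begin{proof}
We may assume that $a$ is large and, by \eqref{eq:reflect}, that $s\le s^*$. Solve $d_i\xi_i''=r_i$ with $\xi_i(\pm a)=0$, and put $V=U-\xi$. Then $V\in C^2(I)^n$ and $\|\xi\|_{C^1}\le\Lambda\|r\|$. If $C_1$ is large, Proposition \ref{prop:harnack} gives
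\[
V_i'>0,\qquad|V-U|+|R(V,s)|\le e^{-a}\quad\text{on }I .
\]
In particular $V$ takes values in $[0,1]^n$. Each $V_i'$ is at most $1$ somewhere in every unit interval, so the equation gives $|V'|+|V''|\le C$.

\emph{A supersolution.} For $u\in\{0,\one\}$, the vector $W^u=\int_0^\infty e^{tDF(u)}\one\,dt$ is positive and satisfies $DF(u)W^u=-\one$. For real $k$, consider the matrix
\[
DF(u)+\operatorname{diag}\big(-d_jk^2+\mathrm{i}\,ks^*g_j(u_j)\big).
\]
After its columns are multiplied by the entries of $W^u$, it is strictly diagonally dominant. Hence both end states are hyperbolic equilibria of the profile equation. So $U^*$ approaches its limits at a rate $Ce^{-\nu|z|}$ for some $\nu\in(0,1]$.

Fix a smooth positive vector function $W$ equal to $W^0$ for $z\le-1$ and to $W^\one$ for $z\ge1$. Let $\mathcal L$ be the linearization of $R(\cdot,s^*)$ at $U^*$. Then $\mathcal LW\to-\one$ as $z\to\pm\infty$. Put $\epsilon=e^{-\nu a/4}$ and $Z=U^*+\epsilon W$. For large $a$ we have $Z>0$ and $Z'>0$ on $\R$, $Z>\one$ on $[a/2,\infty)$, and $Z_1(-a/2)<V_1(0)$.

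\emph{Sliding.} Let $t_0$ be the least $t$ for which $Z(\cdot+t)\ge V$ on $I$. Then $t_0>-a/2$, and $Z_i(y)=V_i(z_0)$ for some $i$ and some $z_0\in I$, where $y=z_0+t_0$. The properties of $Z$ exclude $z_0=\pm a$. Thus $Z_i'(y)=V_i'(z_0)$ and $Z_i''(y)\ge V_i''(z_0)$. Put $\Delta=F_i(Z(y))-F_i(V(z_0))$. Comparing $R_i(Z,s)(y)$ with $R_i(V,s)(z_0)$ gives
\begin{equation}\label{eq:touch}
(s^*-s)\,g_i(Z_i(y))Z_i'(y)+\Delta\le\epsilon(\mathcal LW)_i(y)+C\epsilon^2 .
\end{equation}

Let $\bar Z$ be the componentwise minimum of $Z(y)$ and $\one$. Then $\bar Z_i=V_i(z_0)$, so $F_i(\bar Z)\ge F_i(V(z_0))$ by (H1). On the segment from $\bar Z$ to $Z(y)$, which has length at most $C\epsilon$, we have $\partial_jF_i\ge-C\epsilon$ for $j\ne i$. Hence $\Delta\ge-C\epsilon^2$.

Now \eqref{eq:touch} gives $(\mathcal LW)_i(y)\ge-C\epsilon$, so $|y|\le C$. Consequently $Z_i'(y)\ge C^{-1}$, and $Z(y)$ lies in a fixed compact subset of $(0,1)^n$. By the strict cooperativity in (H2), $\Delta\ge C^{-1}|Z(y)-V(z_0)|$. Returning to \eqref{eq:touch}, we conclude that
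\[
|s-s^*|+|Z(y)-V(z_0)|\le C\epsilon .
\]

\emph{The profile.} The value $V_i(z_0)$ is bounded away from $0$ and $1$, so $z_0$ is at distance at least $C^{-1}$ from $\pm a$. The components of $Z(\cdot+t_0)-V$ are nonnegative, have bounded second derivatives, and are at most $C\epsilon$ at $z_0$. Their derivatives at $z_0$ are therefore $O(\sqrt\epsilon)$. Gronwall's inequality gives
\[
|V(z)-U^*(z+t_0)|\le C\sqrt\epsilon\,e^{C_2|z-z_0|}\qquad(z\in I).
\]
This is at most $C\epsilon^{1/4}$ on the interval $I'=\{z\in I:|z-z_0|\le|\log\epsilon|/(4C_2)\}$.

At the right endpoint of $I'$, either $V=\one$ or $U^*(\cdot+t_0)$ is within $C\epsilon^{\nu/(4C_2)}$ of $\one$. So both functions are within $C\epsilon^{\kappa'}$ of $\one$ there, for some $\kappa'\in(0,\frac14]$. By monotonicity the same holds to the right of $I'$. The left side is similar. Thus $\sup_\R|U-U^*(\cdot+t_0)|\le C\epsilon^{\kappa'}$. Since $U_1(0)=U_1^*(0)$ and $(U_1^*)'>0$, it follows that $|t_0|\le C\epsilon^{\kappa'}$. This proves the claim.
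\end{proof}

We can now state the convergence theorem for the whole algorithm.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}, and fix $\eta\in(0,1]$ and $s^0\in\R$. There is $C$, depending only on these data, with the following property. For each $\varepsilon\in(0,\frac12]$ one can choose
\[
a\le C\log(1/\varepsilon),\qquad m,\ N,\ B,\ 1/\Delta t\le\varepsilon^{-C},
\]
such that stochastic gradient descent \eqref{eq:sgd} on the loss \eqref{eq:L}, started from \eqref{eq:U0} and \eqref{eq:init}, returns a pair $(U,s)$ with
\[
|s-s^*|+\sup_\R|U-U^*|\le\varepsilon
\]
with probability at least $1-\varepsilon$. With the same $a$ and $m$, the gradient flow has this accuracy at all times $t\ge\varepsilon^{-C}$.
\end{theorem}

\begin{proof}
The profile \eqref{eq:U0} satisfies $|(U_i^0)''|\le2(U_i^0)'$ and $\min(U_i^0,1-U_i^0)\le(U_i^0)'$. Its components are equal and $F(0)=F(\one)=0$, so $|q|\le C$ at initialization. Also $\|(U^0)'\|\le C$. Hence the hypotheses of Theorem \ref{thm:train} hold with $E_0$ independent of $a$. Let $E$ be as in the proof of that theorem.

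Choose $a$ so that the bound in Proposition \ref{prop:acc} is at most $\varepsilon$. Choose $m$, and the time $t$, so that the bounds in Theorem \ref{thm:train} are at most $e^{-2C_1a}$. Then choose $N$ and $\Delta t$ as in part (ii) of that theorem, and $B$ so that the failure probability is at most $\varepsilon$. All these numbers can be taken below $e^{Ca}/\varepsilon$, and $\|r\|^2\le L$.
\end{proof}

Each step uses $O(mB)$ arithmetic operations and function evaluations. The total cost is therefore polynomial in $1/\varepsilon$.

\section{Applications to the Allen--Cahn Model with Relaxation}\label{sec4}
Let $h(u)=u(1-u)(u-\alpha)$ with $0<\alpha<1$, and consider
\[
u_t=v_x+h(u),\qquad\tau v_t=u_x-v .
\]
We assume that $\tau\ge0$ and that the damping $1-\tau h'$ is positive on $[0,1]$, that is, $\tau(1-\alpha+\alpha^2)<3$. By \cite[Theorem 1.1]{LMPS}, there is a traveling wave $(U,V)$ from $(0,0)$ to $(1,0)$ with $U$ increasing, and its speed is unique and satisfies $\tau s^2<1$; see also \cite[Theorem 4.1]{CHS}. For $\tau=0$ the speed is $\sqrt2(\alpha-\frac12)$.

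\subsection{Convergence of training}
The profile equations give $V=(1-\tau s^2)U'-\tau s\,h(U)$. Eliminate $V$, and put $\tilde z=z/\sqrt{1-\tau s^2}$ and $\tilde s=s/\sqrt{1-\tau s^2}$. In the variable $\tilde z$ we obtain
\begin{equation}\label{eq:AC}
U''+\tilde s\,(1-\tau h'(U))U'+h(U)=0 .
\end{equation}
This is \eqref{eq:wave} with $n=1$. The wave has $U'>0$, since at a zero of $U'$ we would have $U''=h(U)=0$ and $U$ would be constant. So (H1) and (H2) hold. The map $\tilde s\mapsto s=\tilde s/\sqrt{1+\tau\tilde s^2}$ is $1$-Lipschitz, and we obtain the following.

\begin{corollary}
If $0<\alpha<1$ and $0\le\tau<3/(1-\alpha+\alpha^2)$, then Theorem \ref{thm:main} applies to \eqref{eq:AC}. It yields the rescaled profile and the speed of the relaxation model to accuracy $\varepsilon$, with probability at least $1-\varepsilon$, at a cost polynomial in $1/\varepsilon$.
\end{corollary}

\subsection{Spurious minimizers}
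We now show what happens without monotonicity. Take $\tau=0$ and $\alpha=\frac12+\delta$, so that $r=U''+sU'+h(U)$ and $s^*=\sqrt2\,\delta$.

\begin{theorem}\label{thm:trap}
Let $\beta\in\{0,1\}$ and let $k\ge3$ be odd. For all sufficiently small $\delta>0$ and all $a\ge a_0(k,\delta)$, there is a nonempty open set $\mathcal O\subset H^2(I)\times\R$ with the following properties.

{\rm(i)} The set $\mathcal O$ is a union of connected components of $\{\Loss_\beta<k\delta^2\}$, and $\Loss_\beta$ attains a positive minimum on $\mathcal O$.

{\rm(ii)} At every point of $\mathcal O$ where $\partial_s\Loss_\beta=0$,
\[
s=(1+o(1))\frac{s^*}k\quad\text{if }\beta=1,\qquad|s|\le\frac{Cs^*}{\sqrt k}\quad\text{if }\beta=0 .
\]
Here $C$ is an absolute constant, and $o(1)\to0$ as $\delta\to0$ with $k$ fixed, uniformly in $a$.
\end{theorem}

\begin{proof}
Put
\[
H(u)=\int_0^uh=-\tfrac14u^2(1-u)^2-\delta\big(\tfrac12u^2-\tfrac13u^3\big).
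\]
Then $H\le0$ on $\R$, and $H$ has strict local maxima $H(0)=0$ and $H(1)=-\delta/6$. Let $J=\|U'\|^2$ and $J_0=1/(6\sqrt2)$. For $a\ge1/\delta$, consider the closed set
\[
\mathcal C=\{(U,s):\ \Loss_\beta\le k\delta^2,\ |s|\le\sqrt\delta,\ |J-kJ_0|\le J_0/2\}.
\]
We first show that the last two inequalities are strict on $\mathcal C$.

\emph{The value of $J$.} The function $\mathcal E=\frac12U'^2+H(U)$ satisfies
\begin{equation}\label{eq:energy}
\mathcal E'=U'(r-sU').
\end{equation}
So its oscillation is $o(1)$. We have $\mathcal E(-a)\ge H(U(-a))=o(1)$. By the mean value theorem, $|U'|\le1/a$ at some point, and $\mathcal E\le\delta^2$ there. Hence $U'^2=-2H(U)+o(1)$ on $I$.

Fix a small $\epsilon>0$. For small $\delta$, the derivative $U'$ does not vanish where $U$ is at distance at least $\epsilon$ from $\{0,1\}$. It follows that $-\epsilon<U<1+\epsilon$. The interval $I$ consists of $j\ge1$ monotone passages between the levels $\epsilon$ and $1-\epsilon$, and $j+1$ intervals on which $|U-u|\le\epsilon$ with $u\in\{0,1\}$. Each passage contributes
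\[
\int_\epsilon^{1-\epsilon}|U'|\,dU=J_0+O(\epsilon^2)+o(1)
\]
to $J$. On each of the other intervals, we multiply $r$ by $U-u$ and integrate:
\[
\int U'^2-\int h(U)(U-u)=\Big[U'(U-u)+\frac s2(U-u)^2\Big]-\int r(U-u).
\]
Here $-h(U)(U-u)\ge\frac14(U-u)^2$, so $\int U'^2=O(\epsilon^2)+o(1)$. Thus $J=j\,(J_0+O(\epsilon^2)+o(1))$. Since $\epsilon$ is arbitrary, $j=k$ and $J=kJ_0+o(1)$.

\emph{The value of $s$.} Integrating \eqref{eq:energy} over $I$ gives
\begin{equation}\label{eq:sJ}
sJ=\int_IrU'+\frac\delta6+O(k\delta^2)+b,\qquad b=\tfrac12\big(U'(-a)^2-U'(a)^2\big).
\end{equation}
If $\beta=1$, then $b=O(k\delta^2)$. If $\beta=0$, let $z_1$ be the first zero of $U'$. It comes before the second passage, so $\int_{-a}^{z_1}U'^2\le J_0+o(1)<1$. Also $\mathcal E(z_1)\le0$. Integrating \eqref{eq:energy} over $[-a,z_1]$ gives
\[
\tfrac12U'(-a)^2\le\sqrt k\,\delta+(J_0+o(1))|s|+O(k\delta^2).
\]
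The same bound holds at $a$, and hence for $|b|$. In both cases,
\begin{equation}\label{eq:sbound}
\big((k-1)J_0-o(1)\big)|s|\le\Big|\int_IrU'\Big|+C\sqrt k\,\delta .
\end{equation}
As $|\int rU'|\le k\delta$, we get $|s|\le C\delta<\sqrt\delta$.

Therefore $\mathcal O=\mathcal C\cap\{\Loss_\beta<k\delta^2\}$ is open, and it is relatively closed in $\{\Loss_\beta<k\delta^2\}$. Since $\partial_s\Loss_\beta=2\int rU'$ and $\delta/(6J_0)=s^*$, part (ii) follows from \eqref{eq:sJ} and \eqref{eq:sbound}.

\emph{The minimizer.} Let $Q=(1+e^{-z/\sqrt2})^{-1}$. At $s=0$, both $Q$ and its reflection have residual $-\delta U(1-U)$, of squared norm $2J_0\delta^2$ on $\R$. Moreover $\int_\R Q'^2=J_0$. Join $k$ distant translates, alternately increasing and decreasing, by cutoff functions, with the middle one centered at $0$. As their distances grow, the loss tends to $2kJ_0\delta^2<k\delta^2$ and $J$ tends to $kJ_0$. So $\mathcal O$ is nonempty for large $a$.

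On $\mathcal C$, the quantities $U$, $U'$, $s$ and $\|r\|$ are bounded. Hence a minimizing sequence in $\mathcal O$ has a subsequence that converges weakly in $H^2\times\R$ and strongly in $C^1\times\R$. By lower semicontinuity, its limit lies in $\mathcal O$ and is a minimizer.

Suppose that the minimum were zero. Then $\mathcal E$ would be monotone by \eqref{eq:energy}, so $\mathcal E\ge\min\{\mathcal E(-a),\mathcal E(a)\}\ge H(1)$. Between the first two passages, $U'$ vanishes at a point where $U$ is close to $1$. There $H(U)\ge H(1)$, which forces $U=1$. By uniqueness for the initial value problem, $U\equiv1$. This is a contradiction.
\end{proof}

\begin{remark}
Tanh networks are dense in $H^2(I)$ by \cite{Li}, so $\mathcal O$ contains networks. A continuous path that starts in $\mathcal O$ and does not increase the loss cannot leave $\mathcal O$. This applies to the gradient flow of every architecture.
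\end{remark}

\section{Applications to the Lotka--Volterra Competition Model}\label{sec5}
Consider
\[
u_t=u_{xx}+u(1-u-kv),\qquad v_t=dv_{xx}+bv(1-v-hu),
\]
with constants $b,d>0$ and $h,k>1$. By \cite[Theorem 2.1]{Kan}, there is a traveling wave $(U,V)$ from $(0,1)$ to $(1,0)$ with $U'>0>V'$, unique up to translation and with a unique speed.

Put $U_1=U$ and $U_2=1-V$. The profile equations take the form \eqref{eq:wave} with $g_i=1$, $d_1=1$, $d_2=d$ and
\[
F_1=U_1(1-k-U_1+kU_2),\qquad F_2=b(1-U_2)(hU_1-U_2).
\]
This substitution does not change the loss \eqref{eq:loss}. We have $\partial_2F_1=kU$ and $\partial_1F_2=bhV$. The eigenvalues of $DF(0)$ are $1-k$ and $-b$, and those of $DF(\one)$ are $-1$ and $b(1-h)$. So (H1) and (H2) hold, and Theorems \ref{thm:landscape} and \ref{thm:main} give the following.

\begin{corollary}
Let $b,d>0$ and $h,k>1$.

{\rm(i)} A critical point of $\Loss_0$ in $H^2(I)^2\times\R$ with $U,V\ge0$ and $U'>0>V'$ on $I$ has zero loss.

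{\rm(ii)} From any initial speed, of either sign, the algorithm of Theorem \ref{thm:main} finds the wave and its speed to accuracy $\varepsilon$, with probability at least $1-\varepsilon$, at a cost polynomial in $1/\varepsilon$.
\end{corollary}

\section{Applications to Pulsating Fronts}\label{sec6}
It was suggested in \cite{CHS} that the method extends to problems in which the ansatz does not lower the dimension. The basic example is
\[
u_t=\nabla\cdot(A(x)\nabla u)+f(x,u),\qquad x\in\R^d .
\]
Here $A$ and $f$ are smooth and periodic in $x$, and $A$ is symmetric and positive definite. A pulsating front in the direction of a unit vector $\mathbf k$ has the form $U(\mathbf k\cdot x-st,x)$, with $U$ periodic in its second argument \cite{Xin}.

On $\Omega=I\times\mathbb T^d$, put $\tilde\nabla=\mathbf k\partial_z+\nabla_y$ and
\[
r=\tilde\nabla\cdot(A(y)\tilde\nabla U)+s\,\partial_zU+f(y,U).
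\]
We fix the phase with a smooth probability density $\nu$ on $\Omega$, and define
\[
\Loss=\int_\Omega r^2+\int_{\mathbb T^d}\big(U(-a,y)^2+(U(a,y)-1)^2\big)dy+\Big(\int_\Omega\nu U-\frac12\Big)^2 .
\]
The operator is degenerate elliptic. We therefore replace Proposition \ref{prop:lin} by a dual argument based on Kato's inequality.

\begin{theorem}\label{thm:puls}
If $(U,s)$ is a critical point of $\Loss$ in $C^\infty(\Omega)\times\R$ and $\partial_zU>0$ on $\Omega$, then $\Loss(U,s)=0$.
\end{theorem}

\begin{proof}
Let $p=\partial_zU$ and $\mathcal L=\tilde\nabla\cdot A\tilde\nabla+s\partial_z+f_u(y,U)$. Then $\mathcal Lp=\partial_zr$. Interior variations show that $\mathcal L^*r$ is a multiple of $\nu$. Variations that vanish at $z=\pm a$, with arbitrary $z$-derivative there, show that $r=0$ at $z=\pm a$. Variation of $s$ gives $\int_\Omega rp=0$.

Choose the sign in $\varrho=\pm r$ so that $\mathcal L^*\varrho\ge0$. Let $j_\epsilon$ be smooth and convex, with $j_\epsilon(t)=0$ for $t\le\epsilon$ and $j_\epsilon(t)=t-2\epsilon$ for $t\ge3\epsilon$. Then $j_\epsilon(\varrho)$ vanishes near $z=\pm a$, and
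\[
\mathcal L^*j_\epsilon(\varrho)=j_\epsilon'(\varrho)\mathcal L^*\varrho+j_\epsilon''(\varrho)\,A\tilde\nabla\varrho\cdot\tilde\nabla\varrho+f_u\,\big(j_\epsilon(\varrho)-\varrho j_\epsilon'(\varrho)\big)\ge-C\epsilon .
\]
Let $\Psi(z)=2e^{Ma}-e^{Mz}>0$ with $M>0$. Multiplying by $p\Psi$, integrating, and letting $\epsilon\to0$, we get $\int_\Omega\varrho^+\mathcal L(p\Psi)\ge0$. Now
\[
\mathcal L(p\Psi)=\Psi\,\partial_zr+(\mathbf k\cdot A\mathbf k)\,p\,\Psi''+\mu\Psi',
\]
where $\mu$ is bounded and independent of $M$. An integration by parts gives $\int_\Omega\varrho^+\Psi\,\partial_zr=-\frac12\int_\Omega\varrho^+r\,\Psi'$. Hence
\[
\int_\Omega\varrho^+\Big((\mathbf k\cdot A\mathbf k)\,p\,\Psi''+\big(\mu-\tfrac r2\big)\Psi'\Big)\ge0 .
\]
For large $M$ the bracket is negative on $\Omega$, so $\varrho^+=0$. Thus $r$ has one sign, and $\int_\Omega rp=0$ forces $r=0$. The penalties then vanish as in Theorem \ref{thm:landscape}.
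\end{proof}

\section{Conclusion and future work}\label{sec7}
The residual loss for a traveling wave can have local minimizers with a small loss and a wrong speed. For cooperative systems, and without the Neumann penalty, no such minimizer has strictly positive slopes. A small change of the loss keeps the slopes positive, and for bistable systems this leads to an algorithm that converges at polynomial cost.

The convergence theorem concerns a modification of the method of \cite{CHS}. It uses the loss \eqref{eq:L}, exact boundary and phase conditions, one hidden layer with the initialization \eqref{eq:init}, and plain stochastic gradient descent. We have not proved convergence for Adam, or for the unmodified loss started from an increasing profile. The exponents are not optimized, and the degree of the polynomial depends on the system, on $\eta$ and on the initial speed. It would be useful to know whether the factor $e^{Ca}$ in Theorem \ref{thm:PL} can be replaced by a power of $a$ in suitable weighted norms.

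For pulsating fronts we have only the statement about critical points. A convergence theorem would need a substitute for Proposition \ref{prop:harnack} in several variables. Finally, the Keller--Segel system studied in \cite{CHS} is coupled through derivatives and does not satisfy (H1). Its wave speed is explicit, but we do not know whether its loss has spurious monotone critical points.

\end{document}
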